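# THE OVER-FITTING THRESHOLD AND THE LIMIT LAW OF MAXIMUM COLLECTIVE CONDITIONAL LIKELIHOOD ESTIMATORS WITH MANY-VALUED ATTRIBUTES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naive Bayes classifiers are often trained by maximizing the collective conditional likelihood. Classical asymptotics keep the state spaces fixed, so they cannot say how many cases are needed before this estimator stops memorizing the sample. The high-dimensional theory of logistic regression answers that question for Gaussian covariates, but not for a few attributes with many values each.

We consider two classes and a fixed number $n\ge2$ of attributes having $d$ values in all, with $N\sim\alpha d$ cases. The attributes may be informative, and the naive Bayes assumption may fail. We prove that there is a sharp threshold $\alpha_*$. Below it the estimator fits all but $o(N)$ cases with probability tending to one. Above it every naive Bayes classifier errs on a positive fraction of the sample. For $n\ge3$ the fraction of cases that are not memorized jumps at $\alpha_*$.

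For almost every $\alpha>\alpha_*$ we also find the limits of the unpenalized maximum likelihood, of the fitted probabilities, and of the predictions for new cases whose attribute values occur in cases that are not memorized. The threshold and all these limits are given by one maximum entropy problem on a Galton–Watson tree.

## 1. Introduction

A naive Bayes classifier predicts a class variable $X_0$ from attributes $X_1,\dots,X_n$ that are treated as independent given the class. Its tables can be filled with sample frequencies. They can also be chosen to maximize the collective conditional likelihood (CCL), the product of the probabilities given to the observed classes. The second method is a logistic regression on the indicators of the attribute values (Ng and Jordan (2001), Roos et al. (2005)).

Wijayatunga and Mase studied the maximum CCL estimator (MCCLE) for fixed state spaces. They closed by asking how much data is needed to rule out over-fitting, and whether the estimated classification probabilities are asymptotically normal. They also suggested that the MCCLE is useful when counts are too small for frequencies. These remarks point to the regime in which each attribute value is seen only a bounded number of times, as happens with postal codes, product numbers or diagnoses.

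When the sample size is proportional to the number of parameters, Cover (1965) found the separation threshold for random labels on points in general position. Candès and Sur (2020) found it for informative Gaussian covariates, and Sur and Candès (2019) obtained the limit of the estimator beyond it. Universality results such as Montanari and Saeed (2022) need linear scores to be approximately Gaussian, which fails when a score has only $n$ terms. For sparse incidence designs, Simons and Yao (1999) and Vojnović and Wang (2026) give conditions under which a finite maximizer exists and is accurate. In our regime a positive fraction of the values occur in one class only, so there is no finite maximizer (Albert and Anderson (1984)). For $n=2$, separation is a question about directed cycles, as in Karp (1990). For $n\ge3$ informative attributes we know of no earlier sharp threshold, and we know of no limit theorem for the unpenalized estimator in this regime.

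Theorems 1 and 2 below supply both. We pass to a limiting tree, following the objective method of Aldous and Steele (2004). Related uses of it are Bordenave et al. (2011) for matrix rank and Anantharam and Salez (2016) for a convex allocation problem. The difficulty here is that the weights are unbounded, so a vanishing fraction of huge weights might change the fit everywhere. Most of the proof excludes this. We borrow the pivotality argument of Russo (1981), the pure literal recursion from random satisfiability (Broder et al. (1993)), and the idea of pruning a stable core from Riordan (2008).

Let $\mathcal X_0=\{+1,-1\}$. Take the state spaces $\mathcal X_1,\dots,\mathcal X_n$ to be disjoint, call their elements *levels*, and let $d$ be the number of levels. A *case* $j$ consists of a class $s_j$ and one level of each attribute. We write $\ell\in j$ when $\ell$ is one of these levels. Put
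$$\sigma(t)=\frac1{1+e^{-t}},\qquad \lambda(t)=\log(1+e^{-t}),\qquad h(y)=-y\log y-(1-y)\log(1-y).$$
A naive Bayes parameter $\theta$ with positive entries gives
$$p_\theta(x_0\mid x_{[n]})=\sigma\Big(x_0\sum_i w_{x_i}\Big),\qquad w_\ell=\log\frac{\theta_{\ell|+}}{\theta_{\ell|-}}+\frac1n\log\frac{\theta_+}{\theta_-}.$$
Every $w\in\mathbb R^d$ arises in this way: choose $\theta_{\cdot|-}$ freely, take $\theta_{\ell|+}\propto\theta_{\ell|-}e^{w_\ell}$, and adjust the prior. In particular $\theta$ is not identifiable from the conditional probabilities, so we work with $w$. Then
$$-\log CCL_N(\theta)=\sum_{j=1}^N\lambda(m_j),\qquad m_j=m_j(w)=s_j\sum_{\ell\in j}w_\ell .$$
We call $m_j$ the *margin* of case $j$. Its *residual* $\sigma(-m_j)$ is the probability given to the class that was not observed. A *shift* is a vector equal to a constant $\kappa_i$ on each $\mathcal X_i$, with $\sum_i\kappa_i=0$. Adding a shift to $w$ changes no prediction.

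Since the supremum need not be attained, an *MCCLE* means any sequence $\hat\theta_N$ with
$$\log CCL_N(\hat\theta_N)\ge\sup_\theta\log CCL_N(\theta)-o_P(N).$$

## 2. The limiting tree and its core

This section defines the threshold and describes the limit objects above it. Fix $n\ge2$ and a finite set of *components* $c$, each with a class $s(c)$ and a probability $\pi_c>0$. Both classes are to occur.

**Assumption 1.** The cases are independent. To generate one, draw $c$ from $\pi$, set $X_0=s(c)$, and draw the attributes independently with $\boldsymbol P(X_i=\ell\mid c)=u_c(\ell)/d$. There is a constant $B$ with $1/B\le u_c(\ell)\le B$. As $d\to\infty$, we have $N/d\to\alpha\in(0,\infty)$, and $d^{-1}\sum_{\ell\in\mathcal X_i}\delta_{u(\ell)}$ converges weakly to a measure $\mu_i$, where $u(\ell)=(u_c(\ell))_c$.

*Remark 1.* With one component per class, the naive Bayes model is true. Further components make the attributes dependent given the class.

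Let $G_d$ be the bipartite graph joining each case to its levels. Mark cases by their components, and levels by their attributes and vectors $u$. Its limit is the following random tree $T_\alpha$.

- A level with mark $u$ has independent Poisson$(\alpha\pi_cu_c)$ numbers of child cases of each component $c$.
- A case of component $c$ has one child level for each attribute $i$ other than that of its parent. Their marks are independent, with laws $u_c\,\mu_i(du)$.

The root is either a level, with attribute and mark drawn from $(\mu_i)_i$, or a case, with component drawn from $\pi$ and $n$ children. For a function $f$ of the tree and one of its levels, $\langle f\rangle$ is its expectation at a root level. For a function of the tree and a case, $\langle f\rangle$ is $\alpha$ times its expectation at a root case. We write $\langle f;E\rangle=\langle f1_E\rangle$ and call $\langle1_E\rangle$ the *density* of $E$.

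A function is *local* if it depends on a neighborhood of bounded radius and is almost everywhere continuous in the marks. Every finite measurable function is a limit in measure of local ones. Poisson approximation for the neighborhoods of two random vertices gives
$$d^{-1}\sum_{x\in G_d}f(G_d,x)\to\langle f\rangle\quad\text{in probability}\tag{1}$$
for bounded local $f$. Such limits obey the *mass transport principle*: if vertices send mass to each other by a measurable rule, the mean mass sent equals the mean mass received. Also, what holds almost surely at the root holds almost surely at every vertex (Aldous and Lyons (2007)). Statements about the tree are meant almost surely.

A *flow* is a measurable function $y_j\in[0,1]$ of the tree and a case such that
$$\sum_{j\ni\ell}s_jy_j=0\quad\text{at every level }\ell.\tag{2}$$
These are the likelihood equations for the residuals. Define
$$F(\alpha)=\max_{y\text{ a flow}}\langle h(y)\rangle,\qquad \alpha_*=\inf\{\alpha:F(\alpha)>0\}.\tag{3}$$

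To compare values of $\alpha$, give the cases of $T_\alpha$ independent uniform *times* $t_j\in[0,\alpha]$. Deleting the cases later than $\beta$ leaves a forest of copies of $T_\beta$. Objects with index $\beta$ are computed in this forest, and flows are extended by zero.

**Lemma 1.** *(a) The maximum in (3) is attained by a unique flow $y^\alpha$. It satisfies $y^\alpha<1$, and every flow vanishes outside $H_\alpha=\{j:y_j^\alpha>0\}$.*

*(b) $F(\alpha)=\inf_w\langle\lambda(m(w))\rangle$, over bounded local functions $w$ on levels.*

*(c) $H_\beta\subseteq H_\alpha$ for $\beta<\alpha$. Hence $F(\alpha)>0$ for all $\alpha>\alpha_*$.*

*Proof.* The $[0,1]$-valued functions form a weakly compact subset of $L^2$, and the flows form a closed convex part of it. The functional $\langle h(y)\rangle$ is strictly concave and weakly upper semicontinuous. This gives existence and uniqueness.

For any flow $y$, the quotient $t^{-1}\{h(y^\alpha+t(y-y^\alpha))-h(y^\alpha)\}$ is at least $-\log2$ and has nonpositive mean. As $t\downarrow0$, it tends to $+\infty$ wherever $y^\alpha\in\{0,1\}$ and $y\ne y^\alpha$. By Fatou's lemma that set is null. This proves (a), with $y=0$ giving $y^\alpha<1$.

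For (b), use $\lambda(m)=\max_{0\le y\le1}\{h(y)-ym\}$ and exchange infimum and maximum by the minimax theorem of Sion (1958). Mass transport gives
$$\langle y\,m(w)\rangle=\Big\langle w_\ell\sum_{j\ni\ell}s_jy_j\Big\rangle .$$
So the infimum over $w$ equals $\langle h(y)\rangle$ for flows and $-\infty$ otherwise.

For (c), apply (a) to the flow $\boldsymbol E\{y^\beta\mid T_\alpha\}$, obtained by averaging over the times. □

A *literal* is a pair $z=(\ell,s)$ of a level and a sign. For functions of literals, $\langle\cdot\rangle$ includes a sum over both signs. The *literals of a case* $j$ are $(\ell,s_j)$, $\ell\in j$. A case $j\ni\ell$ *opposes* $z=(\ell,s)$ if $s_j=-s$. The set $C(z,j)$ of *successors* then consists of the literals of $j$ on its other $n-1$ levels.

The reason for these definitions is the following inequality. Given $w$, put $v_{(\ell,s)}=(sw_\ell)^+$. Then
$$v_z\le m_j^-+\sum_{z'\in C(z,j)}v_{z'}\quad\text{whenever $j$ opposes $z$}.\tag{4}$$

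We say that $j$ *supports $z$ from* a set $V$ if it opposes $z$ and $C(z,j)\subseteq V$. Start with both literals of every level of every case in $H_\alpha$, and repeatedly add all literals supported from the current set. Call the union $U_\alpha$. By (2) the initial literals are themselves supported, so
$$z\in U_\alpha\iff z\text{ has a support from }U_\alpha.\tag{5}$$
The sets $U_\alpha$ increase with $\alpha$, and so does their density $g(\alpha)$. Call $\alpha$ *regular* if $\alpha>\alpha_*$ and $g$ has a finite derivative at $\alpha$. Almost every $\alpha>\alpha_*$ is regular. In Lemmas 2 to 8 we fix a regular $\alpha$ and write $T=T_\alpha$ and $U=U_\alpha$.

Deleting a case $j$ splits $T$ into $n$ *branches*. For the root case these are independent given its component, and the law of each has density at most $B$ with respect to the level-rooted law. Call a set $V$ of literals *branch-determined* if, for $\ell\in j$, the event $(\ell,s_j)\in V$ is a function of $s_j$ and the branch at $\ell$. Its *profile* $p=(p_{i,c})$ lists the probabilities of this event for attribute $i$ and a root case of component $c$. Put
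$$\Lambda_{i,c}(u,p)=\alpha\sum_{c':\,s(c')\ne s(c)}\pi_{c'}u_{c'}\prod_{k\ne i}p_{k,c'},\qquad \Phi_{i,c}(p)=\int\big(1-e^{-\Lambda_{i,c}(u,p)}\big)u_c\,d\mu_i .$$

**Lemma 2.** *The set $U$ is branch-determined. Its profile $q$ is positive and satisfies $q=\Phi(q)$. The Jacobian $\Phi'(q)$ has spectral radius less than one.*

*Proof.* By absolute continuity, $U_\alpha(T-j)$ is defined on the branches and satisfies (5) there. On the event $t_j>\beta$,
$$U_\beta(T-j)=U_\beta(T)\subseteq U_\alpha(T).$$
Neither end of this relation depends on $t_j$, so the inclusion between them holds almost surely. Letting $\beta\uparrow\alpha$ and using continuity of $g$, we get $U_\alpha(T-j)\subseteq U_\alpha(T)$.

Call $j$ *pivotal* for $z$ if $z\in U_\alpha(T)\setminus U_\alpha(T-j)$, and let $Q_z$ count the pivotal cases. If one of them is later than $\beta$, then $z\notin U_\beta(T)$. Hence $g(\alpha)-g(\beta)\ge\langle1-(\beta/\alpha)^Q\rangle$, and Fatou's lemma yields
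$$\langle Q\rangle\le\alpha g'(\alpha)<\infty.\tag{6}$$
By mass transport, each case is pivotal for finitely many literals.

Suppose $j$ were pivotal for one of its own literals. That literal has a support $j'\ne j$ from $U$. By (5) in $T-j$, the case $j$ is also pivotal for one of the successors through $j'$. Continuing, we obtain infinitely many such literals along a path leading away from $j$, a contradiction. Thus $U$ is branch-determined.

The number of supports of a literal is therefore Poisson with mean $\Lambda_{i,c}(u,q)$, and (5) gives $q=\Phi(q)$. This equation shows that
$$q_{i,c}\le B^2q_{i,c'}\quad\text{if }s(c)=s(c').\tag{7}$$
Since $H_\alpha$ contains cases of both classes, $q$ is positive.

For $V\subseteq U$, a *$V$-chain* of length $r$ is a sequence $z_0,j_1,z_1,\dots,j_r,z_r$ such that, for each $t$:

- $j_t$ opposes $z_{t-1}$, and $z_t\in C(z_{t-1},j_t)$;
- the other members of $C(z_{t-1},j_t)$ lie in $U$;
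- no case except possibly $j_t$ supports $z_{t-1}$ from $V$.

Define a matrix by
$$J(p)_{(i,c),(k,c')}=\alpha\pi_{c'}\prod_{l\ne i,k}q_{l,c'}\int u_cu_{c'}e^{-\Lambda_{i,c}(u,p)}\,d\mu_i$$
for $k\ne i$ and $s(c')\ne s(c)$, and by zero otherwise. It decreases in $p$, and $J(q)=\Phi'(q)$. Suppose $V$ is branch-determined with profile $p$. The conditions on a chain then concern disjoint side branches. So, starting from the $i$th literal of a root case of component $c$,
$$\boldsymbol E\,\#\{V\text{-chains of length }r\}=(J(p)^r\mathbf 1)_{i,c}.\tag{8}$$

Given a $U$-chain, its last literal has exactly one support from $U$ with probability bounded below. By (5) that support is then pivotal for $z_0$. Distinct chains give distinct pivotal cases. Applying this within the initial branch, we see from (6) and (8) that $\sum_rJ(q)^r\mathbf1<\infty$. □

Call a level a *core level* if both its literals lie in $U$. Call a case a *core case* if its $n$ literals lie in $U$. The definitions and (5) give three facts:

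- a case is core exactly when all its levels are core;
- any support from $U$ of a literal on a core level is a core case;
- every case in $H_\alpha$ is core.

We next remove the long unbranched parts of $U$.

**Lemma 3.** *There are an integer $L$ and a set $V\subseteq U$, determined by $T$, with the following properties.*

*(a) Every $z\in V$ has a support from $V$, and its level has degree at most $L$.*

*(b) No $V$-chain of length $L$ starts in $V$.*

*(c) There is no infinite sequence $z_0,j_1,z_1,\dots$ in which $z_t\in U\setminus V$, the case $j_t$ supports $z_{t-1}$ from $U$, and $z_t\in C(z_{t-1},j_t)$.*

*Proof.* Put $V_0=U$. Let $V_{k+1}$ consist of the literals that have a support from $V_k$, have degree at most $L$, and start no $V_k$-chain of length $L$. This operation is monotone, so the sets decrease. They are branch-determined. By local finiteness their intersection $V$ is a fixed point, which gives (a) and (b). By (8), their profiles satisfy
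$$p^{k+1}\ge\Phi(p^k)-J(p^k)^L\mathbf1-\boldsymbol P\{\mathrm{Poisson}(\alpha B)\ge L\}\mathbf 1 .$$

Put $e=\sum_{r\ge0}J(q)^r\mathbf1$ and $p=q-\tau e$. Then $\Phi(p)=p+\tau\mathbf1+O(\tau^2)$. Fix $\tau>0$ so small that $p>0$, $\Phi(p)\ge p+\tau\mathbf1/2$, and $J(p)$ has spectral radius less than one. For large $L$, induction gives $p^k\ge p$ for all $k$.

In a sequence as in (c), the fact that $z_{t-1}\notin V$ forces one of three events:

- no case other than $j_t$ supports $z_{t-1}$ from $V$;
- its level has degree greater than $L$;
- an opposing case other than $j_t$ has a successor that starts a $V$-chain of length $L-1$.

All three concern only the side branches at that level. By (8), the last two have probability $o(1)$ as $L\to\infty$, uniformly in the mark. So the expected number of such sequences of length $r$ is bounded by the entries of $(J(p)+o(1))^r\mathbf1$. For large $L$ this tends to zero as $r\to\infty$. □

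Let $V^*$ be the set of literals of $V$ on core levels. Their supports from $V$ are core cases, with successors again in $V^*$.

## 3. Over-fitting threshold of the MCCLE

We now return to finite samples and show that a good fit forces the weights on the core to stay finite. We use the Vapnik–Chervonenkis (VC) inequality in the following form (Devroye et al. (1996), Chapters 12 and 13). Suppose a class of events cuts at most $S$ subsets from any $N$ points. Then all sample frequencies are within $\epsilon$ of their probabilities, except with probability $8Se^{-N\epsilon^2/32}$. For half-spaces in dimension $k<N$, one may take $S=(eN/(k+1))^{k+1}$.

Give case $j$ of the sample the time $j/d$. To prove convergence in probability, we may pass to a subsequence along which any countable list of statements that hold in probability hold almost surely. Our list consists of local convergence with times, the bound $\sum_\ell\deg(\ell)^2=O(d)$, Lemma 9 of Appendix A, and the VC bounds used in Lemma 7. We then fix the outcome. By the Cauchy–Schwarz inequality, any $\eta d$ levels meet $O(\sqrt\eta\,d)$ cases.

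Let $w^d$ be arbitrary vectors, which may depend on the sample. Add $w^d_\ell$ and $m_j(w^d)$ as marks in the compact space $[-\infty,\infty]$. A subsequence converges locally to $T$ with additional random marks $(w,m)$. We call this a *limit* of $w^d$. It obeys mass transport and (4), and $m_j=s_j\sum_{\ell\in j}w_\ell$ whenever the summands are finite.

A set determined by the tree and its times has a *copy* in $G_d$, obtained from local approximations of slowly increasing accuracy. The indicator of the copy converges to that of the set, jointly with all other marks.

**Lemma 4.** *There is $\delta>0$ with the following property. If a limit satisfies $\langle m^-;\mathrm{core}\rangle<\infty$, and $\{z\in V^*:v_z>1\}$ has density less than $\delta$, then $\langle v;V^*\rangle<\infty$.*

*Proof.* Take $\epsilon$ and $K$ from Lemma 10 of Appendix A, and then $\delta$ from Lemma 9. Consider a copy of $V^*$, and take supports from that copy. Call one of its literals *good* if:

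- it has degree at most $L$ and has a support;
- all its supports lie in the copy of the core;
- it starts no walk through successors consisting of $L+1$ literals with exactly one support each.

By Lemma 3, only $o(d)$ literals of the copy are not good.

Let $Z$ be the set of good literals with $v_z>2$. They lie on distinct levels, and $|Z|\le\delta d$ for large $d$. Choose two supports for each $z\in Z$ if possible, and otherwise its only support. For $M>2$, put $f_z=\min(v_z,M)-2$ and
$$b_z=2n+\sum_{j\text{ chosen for }z}\Big\{\min(m_j^-,M)+M\,\#\{z'\in C(z,j):z'\text{ is not good}\}\Big\}.$$
Inequality (4) remains true when each term is truncated at $M$. Hence Lemma 10 applies and gives $\sum f_z\le K\sum b_z$. Dividing by $d$ and passing to the limit,
$$\big\langle(\min(v,M)-2)^+;V^*\big\rangle\le Kn\big(2+\langle m^-;\mathrm{core}\rangle\big).$$
Now let $M\to\infty$. □

**Lemma 5.** *If a limit satisfies $\langle m^-;\mathrm{core}\rangle<\infty$ and $\langle v;V^*\rangle<\infty$, then $w$ is finite on core levels, and $\langle y^\beta m\rangle\le0$ for every $\beta\le\alpha$.*

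*Proof.* For a literal on a core level that is not in $V$, apply (4) to a support from $U$, and continue with its successors. By Lemma 3(c) and König's lemma, this stops after finitely many steps at literals of $V^*$. Thus $w$ is finite on the core.

Assign a cost to a step from a core case $j$ to another core case $j'$ through a shared level $\ell$. Put $z=(\ell,s_j)$. The step is free if $z\notin V$, $v_z>0$ and $j'$ opposes $z$. Otherwise it costs one.

Consecutive free steps use different levels, because $v$ is positive on at most one literal of a level. A walk of free steps is therefore a sequence as in Lemma 3(c). So only finitely many cases can be reached from a given case at bounded cost.

Let $D_j$ be the least cost of going from $j$ to a core case that contains a level with $|w_\ell|>M$. Put $\chi_j=\min(1,D_j/R)$. For fixed $R$, we have $\chi_j\to1$ as $M\to\infty$. Write $y=y^\beta$, which vanishes off the core. The terms $\chi_jy_jw_\ell$, $\ell\in j$, are bounded by $M$, so mass transport gives
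$$\langle\chi ym\rangle=\Big\langle v_{(\ell,s)}\Big(\sum_{j\ni\ell,\ s_j=s}\chi_jy_j-\sum_{j\ni\ell,\ s_j=-s}\chi_jy_j\Big)\Big\rangle .$$

By (2), the two sums would be equal without the factors $\chi$. Suppose $v_{(\ell,s)}>0$. If $(\ell,s)\notin V$, the free steps make each $\chi$ in the first sum at most each $\chi$ in the second, so the difference is nonpositive. If $(\ell,s)\in V$, the values of $\chi$ differ by at most $1/R$, so the difference is at most $L/R$. Therefore
$$\langle\chi ym^+\rangle\le\langle ym^-\rangle+\frac LR\langle v;V^*\rangle .$$
Let $M\to\infty$ and then $R\to\infty$. □

Lemma 4 controls the weights once their typical size is bounded. The next two lemmas will bound that size. Let $e_\ell$ be the unit vector at level $\ell$, and put $\mathbf1_k=\sum_{\ell\in k}e_\ell$ for a case $k$.

**Lemma 6.** *Let $\alpha_*<\gamma<\beta$. If $\ell\in j\in H_\gamma$, then $e_\ell$ lies in the closed linear span in $l^2$ of $\{\mathbf1_k:k\in H_\beta\}$.*

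*Proof.* Given $T_\beta$ without its times, the variables $\xi_j=1\{t_j\le\gamma\}-\gamma/\beta$ are independent and centered. Put
$$\zeta^j_k=\boldsymbol E\{y^\gamma_k\xi_j\mid T_\beta\}.$$
As a function of $k$, this satisfies (2) and vanishes outside $H_\beta$. Moreover $\zeta_j^j=(1-\gamma/\beta)\boldsymbol E\{y_j^\gamma\mid T_\beta\}$, which is positive for $j\in H_\gamma$.

Bessel's inequality gives $\sum_j(\zeta_k^j)^2\le1$. Let $\Delta_k=\sum_{\ell'\in k}\deg(\ell')$, which has finite mean. By mass transport, $\sum_k(\zeta^j_k)^2\Delta_k<\infty$ for every $j$. Since $\|\sum_ka_k\mathbf1_k\|^2\le\sum_ka_k^2\Delta_k$, the series $\sum_ks_k\zeta^j_k\mathbf1_k$ over the branch at $\ell$ converges in $l^2$. By (2), its sum is $-s_j\zeta^j_je_\ell$. □

**Lemma 7.** *If a limit satisfies $\langle v;V^*\rangle<\infty$ and $m\ge0$ on the core, then $w$ agrees with a deterministic shift on core levels.*

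*Proof.* Fix rationals $\alpha_*<\gamma<\beta<\alpha$, and let $A$ be the set of levels of cases in $H_\gamma$. By Lemma 5, $w$ is finite on the core and $m=0$ on $H_\beta$. Call cases *early* if their time is at most $\beta$, and *late* otherwise. We show that the early cases leave too little freedom on $A$ to fit the late ones.

Fix a small rational $\eta>0$. Choose an integer $M$ such that the core levels with $|w|\ge M$ have density less than $\eta$, and put $\tau=\eta^{3/2}/M$. Implied constants below do not depend on $\eta$ or $M$.

In Lemma 6, project onto the span of the cases in a large ball, and replace $A$ and $H_\beta$ by local approximations. This gives a local rule, using only early cases, that produces a set $\tilde A$ of levels and vectors
$$r_\ell=e_\ell-\sum_ka_{\ell k}\mathbf1_k,\qquad\|r_\ell\|^2\le\eta\tau^2\qquad(\ell\in\tilde A).$$
Outside a set of levels of density less than $\eta$, the set $\tilde A$ agrees with $A$ and the sums use only cases of $H_\beta$. The rule depends only on $\gamma,\beta,\eta,M$, so there are countably many rules.

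Apply the rule to $G_d$. Let $R$ be the matrix with rows $r_\ell$, and with zero rows off $\tilde A$. Its squared Frobenius norm is at most $\eta\tau^2d$, so at most $\eta d$ singular values exceed $\tau$. Let $E$ be the span of the corresponding left singular vectors.

Split $w^d=w'+w''+w'''$. Here $w'$ holds the entries of modulus less than $M$, and $w''$ holds the remaining entries on the copy of the core. For large $d$:

- the support $S$ of $w''$ has at most $\eta d$ elements;
- $Rw'$ is within Euclidean distance $\eta^{3/2}\sqrt d$ of $E$;
- for all but $O(\eta d)$ levels of $\tilde A$, we have $(Rw''')_\ell=0$ and
$$|w^d_\ell-(Rw^d)_\ell|=\Big|\sum_ka_{\ell k}s_km_k(w^d)\Big|\le\eta .$$

Consequently some $\tilde w\in E+R\,\mathbb R^S$ is within $2\eta$ of $w^d$ on all but $O(\eta d)$ levels of $\tilde A$.

As $S$ varies there are at most $e^{h(\eta)d}$ such spaces. Each has dimension at most $2\eta d$, and the family is determined by the early cases. For $\tilde w$ in their union, consider the event that a case has all its levels in $\tilde A$ and has margin $m(\tilde w)<-3n\eta$. These events cut out $\exp\{O(\eta\log(1/\eta))d\}$ subsets from $O(d)$ points. By the VC inequality, their probabilities are uniformly within $\eta^{1/3}$ of their frequencies among the late cases.

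A case with all levels in $A$ is core, so its limiting margin is nonnegative. For our particular $\tilde w$, the event can therefore occur only at $o(d)$ cases and at cases meeting $O(\eta d)$ exceptional levels. Its frequency is $O(\sqrt\eta)$, and its probability is $O(\eta^{1/3})$.

Replace $\tilde w$ by $w^d$, and $\tilde A$ by a copy of $A$. Every attribute vector occurs with either class with probability at least a constant times $d^{-n}$. Hence the proportion of vectors $(x_1,\dots,x_n)$ from the copy of $A$ with $|\sum_iw^d_{x_i}|>5n\eta$ is $O(\eta^{1/3})$.

Let $d\to\infty$ and then $\eta\to0$. We find that $n$ independent variables, distributed as $w$ on the levels of $A$ in the respective attributes, have sum zero. Each is therefore constant, so $w$ is a shift on $A$.

This shift does not depend on $\gamma$, because $H_\gamma$ increases. Subtract it. By continuity of $g$, every literal on a core level belongs to some $U_\gamma$. It is reached from the levels of $H_\gamma$ through finitely many supports, all of them core cases. Induction with (4) gives $v=0$ at that literal. □

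**Lemma 8.** *Suppose $w^d$ has a limit with $\langle m^-;\mathrm{core}\rangle<\infty$. After adding shifts and passing to a subsequence, the limit is finite on core levels and satisfies $\langle y^\alpha m\rangle\le0$. If $m\ge0$ on the core, it is zero on core levels.*

*Proof.* Add shifts so that, for each $i<n$, zero is a median of $w^d$ on the copy of the core levels of attribute $i$. Let $K_d\ge1$ be the least number such that at most $\delta d/2$ literals in the copy of $V^*$ have $v>K_d$.

Suppose $K_d\to\infty$. A limit of $w^d/K_d$ then has $m\ge0$ on the core. Within $V^*$, the set $\{v>1\}$ has density at most $\delta/2$, and $\{v\ge1\}$ has density at least $\delta/2$. By Lemmas 4 and 7 this limit is a shift on the core. The medians force that shift to be zero, a contradiction.

So $K_d$ is bounded along a subsequence. Lemma 4, applied to a fixed multiple of $w^d$, gives $\langle v;V^*\rangle<\infty$. The assertions follow from Lemmas 5 and 7 and the choice of medians. □

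These lemmas yield the main theorem.

**Theorem 1.** *Under Assumption 1, the threshold (3) satisfies $0<\alpha_*<\infty$, and the following statements hold for every MCCLE.*

*(a) If $\alpha<\alpha_*$, then $N^{-1}\log CCL_N(\hat\theta_N)\to0$ in probability. Thus the observed class receives probability $1-o(1)$ in all but $o_P(N)$ training cases.*

*(b) If $\alpha>\alpha_*$, there is $\epsilon>0$ such that, with probability tending to one, every naive Bayes classifier misclassifies at least $\epsilon N$ training cases. Ties count as errors.*

*(c) If $\alpha$ is regular, and so for almost every $\alpha>\alpha_*$, then*
$$-\frac1d\log CCL_N(\hat\theta_N)\to F(\alpha)\quad\text{in probability}.$$
*The empirical distribution of the residuals converges weakly, in probability, to the law of $y^\alpha$ at a root case. Moreover, $H_\alpha$ is exactly the set of core cases.*

*Proof.* Apply the local functions of Lemma 1(b) to the sample. By (1), for every $\alpha$,
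$$-d^{-1}\log CCL_N(\hat\theta_N)\le F(\alpha)+o_P(1).\tag{9}$$
This proves (a).

For (c), take a limit of the MCCLE weights. Lower semicontinuity and (9) give $\langle\lambda(m)\rangle\le F(\alpha)$. Since $m^-\le\lambda(m)$, Lemma 8 applies. With $\mathrm{kl}$ denoting the Kullback–Leibler divergence of Bernoulli laws, we have the identity
$$\lambda(m)=h(y)-ym+\mathrm{kl}\big(y,\sigma(-m)\big),\tag{10}$$
where $0\cdot\infty=0$. Taking $y=y^\alpha$ gives
$$F(\alpha)\ge\langle\lambda(m)\rangle\ge F(\alpha)+\big\langle\mathrm{kl}(y^\alpha,\sigma(-m))\big\rangle .$$
So every limit satisfies $\langle\lambda(m)\rangle=F(\alpha)$ and
$$\sigma(-m)=y^\alpha.\tag{11}$$
With (9) and lower semicontinuity, this proves both convergence statements. Since $m$ is finite on core cases, (11) shows that they all belong to $H_\alpha$.

For (b), we may discard cases and assume that $\alpha$ is regular. The least number of errors changes by at most one when a case is replaced, so its variance is at most $N$. If (b) failed, this number would be $o(d)$ along a subsequence. Scale the corresponding weights so that all positive margins exceed $d$. The limit has $m=+\infty$ everywhere, contradicting Lemma 8.

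Every classifier has true error at least $B^{-2n}\min_c\pi_c$. By the VC inequality, the conclusion of (a) is impossible for large $\alpha$. Hence $\alpha_*<\infty$. Finally, at regular $\alpha$ the equation $q=\Phi(q)$ gives
$$q_{i,c}\le\alpha B\max_{c':\,s(c')\ne s(c)}\ \prod_{k\ne i}q_{k,c'}.\tag{12}$$
Applied to the largest coordinate of $q$, this yields $\alpha\ge1/B$. Hence $\alpha_*\ge1/B$. □

**Corollary 1.** *At regular $\alpha$, the limiting law of the residuals has an atom at zero of mass*
$$1-\sum_c\pi_c\prod_{i=1}^nq_{i,c}>0 .$$
*If $n\ge3$, this mass stays bounded away from one as $\alpha\downarrow\alpha_*$, whereas it equals one for $\alpha<\alpha_*$.*

*Proof.* The formula follows from Lemma 2 and Theorem 1(c). The mass is positive because $\Phi<1$.

Let $n\ge3$, and let $q_{i,c}$ be the largest coordinate. By (12) it is at least $(\alpha B)^{-1/(n-2)}$. Using (12) again, there is $c'$ of the opposite class for which all $q_{k,c'}$ with $k\ne i$ are bounded below. Apply (12) to two different such $k$, and use (7). This bounds $q_{l,c}$ below for every attribute $l$, uniformly for bounded $\alpha$. □

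## 4. Limit law of the classification probabilities

We turn to unseen data. Let $X$ be a new case, independent of the sample, and put $\hat p=p_{\hat\theta_N}(+1\mid X_{[n]})$. Let $\hat Y_i$ be the largest residual among the training cases that contain the level $X_i$, or zero if there are none.

*Remark 2.* The likelihood does not determine every prediction. For example, a level absent from the sample can be given any weight. We therefore consider new cases for which no $\hat Y_i$ is close to zero, a condition that can be checked from the fit.

On the tree side, delete a root case, of class $s$, and regard each branch as a level-rooted tree on its own. Let $Y_i$ be the largest value of $y^\alpha$ next to the root of the $i$th branch, or zero if that root is isolated. By Theorem 1(c), $Y_i>0$ exactly when this root is a core level. For a function $W$ on core levels, let $W_i$ be its value at this root. Given the component of the deleted case, the pairs $(W_i,Y_i)$ are independent.

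**Theorem 2.** *Let Assumption 1 hold with $\alpha$ regular. There is a finite measurable function $W$ on the core levels of $T_\alpha$, with $y^\alpha=\sigma(-m(W))$ on core cases, that has the following property. For every MCCLE, and every continuous $\varphi$ on $\{\pm1\}\times[0,1]^{n+1}$ that vanishes when one of its last $n$ arguments is zero,*
$$\boldsymbol E\big\{\varphi(X_0,\hat p,\hat Y_1,\dots,\hat Y_n)\mid\text{sample}\big\}\to\boldsymbol E\,\varphi\big(s,\sigma(W_1+\dots+W_n),Y_1,\dots,Y_n\big)$$
*in probability.*

*Proof.* Choose bounded local functions $w^{(k)}$ approaching the infimum in Lemma 1(b). Since $\langle y^\alpha m(w^{(k)})\rangle=0$, identity (10) shows that $\sigma(-m(w^{(k)}))\to y^\alpha$ in measure. On the core $0<y^\alpha<1$, so the margins converge there in measure to $\log\{(1-y^\alpha)/y^\alpha\}$. By (11), the margins of the MCCLE weights $\hat w^d$ have the same limit.

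Put
$$\|w\|_d=\inf_{\kappa\text{ a shift}}\frac1d\sum_\ell\min(1,|w_\ell-\kappa_\ell|),$$
where the sum is over a copy of the core levels. We claim that
$$\lim_{k\to\infty}\limsup_{d\to\infty}\|\hat w^d-w^{(k)}\|_d=0.\tag{13}$$
Otherwise we could choose $k\to\infty$ and $d=d(k)$ so that these distances stay bounded below, while the margins of the differences tend to zero on the core. That contradicts the last assertion of Lemma 8.

By (13), the triangle inequality and (1), the $w^{(k)}$ are Cauchy in measure on the core of the tree, up to shifts. After adding shifts, a subsequence converges in measure to a function $W$, which has the required margins. Using (13) again, we can shift $\hat w^d$ so that every limit equals $W$ on the core. Its residuals equal $y^\alpha$ by (11).

Given its component $c$, the new case draws its levels independently with probabilities $u_c(\ell)/d$. Their marked neighborhoods therefore converge to the independent branches described above. Shifts do not affect $\hat p$, and $\varphi$ vanishes in the limit unless all $n$ levels are core. The assertion follows. □

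## 5. Conclusion

For many-valued attributes, the sample size at which the MCCLE stops memorizing the data is $(\alpha_*+o(1))d$. Here $\alpha_*$ is the point from which the likelihood equations have a nonzero solution on the limiting tree. Beyond it the sample splits in two. Cases outside the core are still fitted perfectly in the limit, while the residuals on the core are given by the flow of maximum entropy. With three or more attributes, the core appears abruptly.

In this regime, the place of a normal approximation is taken by Theorem 2. Given the component of a new case with core levels, its estimated log-odds converge to a sum of $n$ independent functionals of Galton–Watson trees. The limit is the same for every procedure that maximizes the log-CCL to within $o(N)$.

Some questions remain. Below the threshold we have not shown that the $o(N)$ exceptional cases disappear altogether. The limits above it are proved outside a null set of values of $\alpha$, and $\alpha_*$ is characterized by a variational problem, not by a closed formula. Finally, our use of literals is specific to two classes.

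## Appendix A

This appendix proves the two finite statements used in Lemma 4. The first is the usual observation that small parts of a sparse random graph are nearly forests.

**Lemma 9.** *For each $\epsilon>0$ there is $\delta>0$ such that, with probability tending to one, every set $S$ of at most $\delta d$ levels satisfies*
$$\sum_j(|j\cap S|-1)^+\le(1+\epsilon)|S|.\tag{14}$$

*Proof.* Fix $S$ with $|S|=k\ge1$. Since $\boldsymbol P\{|j\cap S|=r\}\le\binom nr(Bk/d)^r$,
$$\boldsymbol E\,(d/k)^{(|j\cap S|-1)^+}\le1+(1+B)^nk/d .$$
By Markov's inequality, (14) fails with probability at most $e^{Ck}(k/d)^{(1+\epsilon)k}$, for a constant $C$. There are at most $(ed/k)^k$ such sets. The total failure probability is thus at most
$$\sum_{1\le k\le\delta d}\{e^{C+1}(k/d)^\epsilon\}^k .$$
This tends to zero if $e^{C+1}\delta^\epsilon\le1/2$. □

**Lemma 10.** *Given $n$ and $L$, there are $\epsilon,K>0$ with the following property. Let $Z$ be a finite set of literals on distinct levels of degree at most $L$, and suppose (14) holds for every subset of these levels. For each $z\in Z$, choose one or two opposing cases, and call $z$ single or double accordingly. Draw arrows from $z$ to its successors in $Z$ through the chosen cases. Suppose no directed walk consists of $L+1$ single literals. If $f,b\ge0$ satisfy*
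$$f_z\le b_z+\sum_{z'\in C(z,j)\cap Z}f_{z'}\tag{15}$$
*for every chosen pair $(z,j)$, then $\sum_Zf_z\le K\sum_Zb_z$.*

*Proof.* Consider all edges $(\ell,j)$ at the levels of $Z$. Give each the weight $f_z$ of the literal on its level. Call a set of edges *independent* if each can be assigned to one of its endpoints, with no endpoint used twice. These sets form a transversal matroid.

Let $S_t$ be the set of levels with $f>t$. By (14), any set of edges at $S_t$ outnumbers its endpoints by at most $\epsilon|S_t|$. By the defect form of Hall's theorem, a maximal independent set of the edges at $S_t$ omits at most $\epsilon|S_t|$ of them. Choosing edges greedily by decreasing weight achieves this for all $t$ at once. Integration over $t$ shows that the omitted edges have total weight at most $\epsilon\sum f$. Fix an assignment of the remaining edges.

Call $z$ *entered* if its level is assigned an edge whose case does not oppose $z$. Let $\Sigma$ be the sum of $f_z$ over the chosen pairs $(z,j)$ whose edge is not assigned to the level of $z$. All pairs of an entered literal are included, and so is at least one pair of every other double literal. Hence
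$$\Sigma\ge\sum_{\text{entered}}f+\sum_{\text{double}}f .$$

In each included pair, the edge is either omitted or assigned to $j$. In the second situation apply (15). The edge from $j$ to a successor in $Z$ is then either omitted or assigned to the successor's level, which makes the successor entered. No edge is counted twice, because each case is assigned at most one edge and each level carries only one literal of $Z$. Therefore
$$\Sigma\le2\sum b+\sum_{\text{entered}}f+\epsilon\sum f .$$
Comparing the two bounds gives $\sum_{\text{double}}f\le2\sum b+\epsilon\sum f$.

Finally, apply (15) repeatedly to single literals. This ends within $L$ steps. Each literal is the endpoint of at most $K_0=\sum_{r=0}^L(nL)^r$ walks of length at most $L$, so
$$\sum f\le K_0\Big(\sum_{\text{double}}f+\sum b\Big)\le3K_0\sum b+K_0\epsilon\sum f .$$
Take $\epsilon=1/(2K_0)$ and $K=6K_0$. □
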